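# Universal Learning of Convex Classes: A Minimax Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning curve records the error of an algorithm on one fixed data distribution as the sample grows. A minimax bound lets the distribution change with the sample size, and the two can decay at entirely different rates. For regression, the best rate of the learning curve, called the *universal rate*, has been known only in special cases. We determine it for convex classes of bounded functions. With exact labels and any loss $|\cdot|^p$, $p\ge1$, finite-dimensional classes are learned exponentially fast, while for every infinite-dimensional class the universal rate equals the minimax rate. With Gaussian noise and squared loss, the two rates agree in every dimension, and generic instances are hard. No logarithmic factors are lost, and no regularity of the metric entropy is assumed. The proofs start from an idea in the approximation theory of neural operators: each neighbourhood in a convex class contains a rescaled copy of the whole class. To carry this over to learning, we show that revealing finitely many values of the target to infinite precision does not change the minimax rate of an infinite-dimensional convex class.

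## 1. Introduction

Learning algorithms are usually assessed by fixing a task and observing how the error decreases with the number $n$ of examples. Learning theory mostly studies the minimax error, for which the least favourable task is chosen anew for each $n$. A minimax lower bound therefore need not describe the learning curve of any single task.

For binary classification, this discrepancy is well understood. Following work of Antos and Lugosi [3], Bousquet, Hanneke, Moran, van Handel and Yehudayoff [7] showed that the optimal universal rate of a class is exponential, linear or arbitrarily slow. The minimax rate does not decide which case occurs. Some classes have exponentially decaying learning curves although their minimax error does not tend to zero.

For noisy regression, lower bounds on individual learning curves have been derived one family at a time. Examples are Hölder classes [2], kernel classes, with an arbitrarily small loss in the exponent [9], and Besov classes [11]. The related phenomenon of superefficiency is studied in [6, 8]. For linear problems with deterministic information, a theorem of Trojan relates worst-case rates to rates for fixed inputs [19, Chap. 10]. It does not cover random samples from an unknown distribution.

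Two recent results motivate this paper.

(i) Attias, Hanneke, Kalavasis, Karbasi and Velegkas [5] initiated the theory of universal rates for regression with exact labels. They found a trichotomy for a cut-off loss, but showed that infinitely many different optimal rates occur for the absolute loss. Which rate belongs to a given class has, to our knowledge, remained open.

(ii) Lanthaler [14] showed that the minimax number of bits needed to encode Lipschitz operators is already needed for a generic individual operator. If every member of a convex class can be encoded at a given rate, Baire's theorem makes that rate uniform on some neighbourhood. This neighbourhood contains a rescaled copy of the class. An earlier argument of this kind appears in an appendix of Grohs, Klotz and Voigtlaender [12].

We use the idea in (ii) to settle the problem in (i) for convex classes. These include kernel balls, variation-norm balls of neural networks, smoothness classes and the usual shape constraints.

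There are two obstacles. First, with exact labels the error of a learner is not continuous in the target. Second, the input distribution is part of the instance. Once it gives mass to some points, the learner knows the target there exactly, and a single real number can identify a member of an arbitrarily large packing. A rescaled copy of a hard problem may thus be easy. Our main technical result is that convexity rules this out.

**Main contributions.**

- With exact labels, the universal and minimax rates of every infinite-dimensional convex class coincide.
- We identify exactly which rates occur, and express the rate of a class through its fat-shattering dimension up to logarithmic factors.
- With Gaussian noise, the two rates coincide for every convex class, and hard instances are generic.
- For a fixed input distribution and algebraic entropy, one random target is hard at *all* large sample sizes, at a logarithmic cost whose exponent is sharp.

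**Overview.** Section 2 states the results and reduces them to technical propositions. Section 3 introduces a leave-one-out complexity and shows that it survives the fixing of finitely many labels. Section 4 constructs the hard instances, and Section 5 concludes. The results quoted from the literature are stated in Appendix A.

## 2. Main Results

The following notation is used throughout. Constants implied by $\lesssim$ and $\asymp$ never depend on the sample size.

| Notation | Meaning |
|---|---|
| $\mathcal X$, $P$ | Measurable input space, input distribution |
| $\mathcal F$ | Convex class of targets |
| $f\vert_x$, $\mathcal F\vert_x$ | The vector $(f(x_i))_i$ for a tuple $x$, and the set of all such vectors |
| $y_{-i}$ | The vector $y$ with coordinate $i$ deleted |
| $\operatorname{ri}K$ | Relative interior of a convex set $K$ |

### 2.1. Learning curves and minimax errors

**Definition 2.1 (Convex class).** A *convex class* is a nonempty convex set $\mathcal F$ of measurable functions $\mathcal X\to[0,1]$ which is closed in the sup-norm. We also require a countable $\mathcal F_0\subset\mathcal F$ such that $\mathcal F_0|_x$ is dense in $\mathcal F|_x$ for every finite tuple $x$. The dimension of $\mathcal F$ is that of its affine hull.

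The set $\mathcal F_0$ serves only to make learners measurable. It exists if $\mathcal X$ is countable, or if $\mathcal F$ consists of continuous functions on a compact metric space.

An *instance* is a pair $(P,f)$ with $f\in\mathcal F$. It generates independent inputs $X_i\sim P$ and labels $Y_i=f(X_i)+\sigma\xi_i$, where the $\xi_i$ are independent standard Gaussians. A *learner* $A$ is a sequence of measurable maps $A_n:(\mathcal X\times\mathbb R)^n\times\mathcal X\to[0,1]$. Its learning curve and the minimax error are
$$
\mathrm{Err}_n(A;P,f)=\mathbb E\,\big|A_n\big((X_i,Y_i)_{i\le n};X_{n+1}\big)-f(X_{n+1})\big|^p,
\qquad
M_n=\inf_A\sup_{P,f}\mathrm{Err}_n(A;P,f).
$$
Clipping predictions to $[0,1]$ does not increase the error. By Jensen's inequality, neither does averaging over internal randomness. We use both facts freely.

**Setting 2.2 (Exact labels).** Here $\sigma=0$ and $p\in[1,\infty)$. The absolute loss is the case $p=1$.

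**Setting 2.3 (Noisy labels).** Here $\sigma>0$ is fixed and $p=2$.

**Definition 2.4 (Universal and uniform rates, cp. [7]).** Let $R:(0,\infty)\to(0,\infty)$ be nonincreasing. We call $R$ a *universal rate* for $\mathcal F$ if there is a learner $A$ such that every instance admits $C,c>0$ with
$$\mathrm{Err}_n(A;P,f)\le C\,R(cn)\qquad\text{for all }n\ge1.$$
We call $R$ a *uniform rate* if $M_n\le C\,R(cn)$ for some $C,c>0$ and all $n\geq 1$.

Every uniform rate is universal. Our results concern the converse.

### 2.2. Exact labels

**Theorem 2.5.** Let $\mathcal F$ be a convex class, in Setting 2.2.

(a) If $\mathcal F$ is finite-dimensional, then $e^{-n}$ is a universal rate.

(b) If $\mathcal F$ is infinite-dimensional, then a rate is universal if and only if it is uniform. Moreover, for every learner $A$ and every positive sequence $r_n=o(M_n)$, there are a discrete distribution $P$ and a target $f\in\mathcal F$ with
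$$\mathrm{Err}_n(A;P,f)\ne O(r_n).$$

*Proof.* Part (a) is elementary. Write the affine hull as $\{f_0+\langle a,\phi(\cdot)\rangle:a\in\mathbb R^d\}$, where we may assume $d\ge1$, and use minimum-norm least squares. Let $E$ be the smallest subspace containing $\phi(X_1)$ almost surely. The error vanishes once the vectors $\phi(X_i)$ span $E$. Every proper subspace of $E$ is left with positive probability, so $d$ examples span $E$ with some probability $\theta>0$. Hence $\mathrm{Err}_n\le(1-\theta)^{\lfloor n/d\rfloor}$.

Part (b) follows from Proposition 4.1. If $R$ is not uniform, apply it with $\rho_k(n)=kR(n/k)$. Given $C,c>0$, we have $\rho_k(n)>CR(cn)$ for all $n$ once $k$ is large, so $R$ is not universal. For the last claim, take $\rho_k(n)=kr_n$. ∎

Thus the optimal universal rate of an infinite-dimensional convex class is $M_n$. If $M_n\not\to0$, the class requires arbitrarily slow rates.

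The next result describes $M_n$. Recall that $\mathrm{fat}(\gamma)$ is the supremum of those $d$ for which there are $x\in\mathcal X^d$ and $s\in\mathbb R^d$ with the following property: for each $e\in\{\pm1\}^d$, some $f\in\mathcal F$ satisfies $e_i(f(x_i)-s_i)\ge\gamma$ for all $i$.

**Proposition 2.6.** Consider Setting 2.2.

(a) For every infinite-dimensional convex class, $M_n\asymp m_n$ for a positive sequence such that $m_n$ is nonincreasing and $nm_n$ is nondecreasing. Every such sequence occurs.

(b) For every infinite-dimensional convex class and $n\geq2$,
$$
\frac{\Phi_n}{n}\lesssim M_n\lesssim\frac{\Phi_n\log^3n}{n},
\qquad\text{where }\ \Phi_n:=\sup_{\gamma>0}\gamma^p\min\{n,\mathrm{fat}(\gamma)\}.
$$

The proof is in Section 3.3. The existence statement in (a) is in the spirit of the examples of [5]. By (b), if $\mathrm{fat}(\gamma)\asymp\gamma^{-q}$ as $\gamma\to0$, the optimal universal rate is $n^{-\min\{1,p/q\}}$ up to logarithms.

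**Example 2.7 (Lipschitz operators).** Let $\mathcal X$ be a compact metric space with metric entropy $\asymp\epsilon^{-1/\alpha}$, such as a Sobolev ball in $L^2$. Let $\mathcal F$ consist of the $1$-Lipschitz maps into $[0,1]$. There are $n+1$ points at mutual distance $\gtrsim(\log n)^{-\alpha}$, and hat functions realize a cube of comparable side length on them. Conversely, cover $\mathcal X$ by at most $\sqrt n$ balls of radius $\lesssim(\log n)^{-\alpha}$. All but $\sqrt n$ entries of any tuple share a ball with another entry, whose label predicts theirs. Proposition 3.4 gives $M_n\asymp(\log n)^{-\alpha p}$. By Theorem 2.5, this is also the optimal universal rate.

**Remark 2.8 (Sharpness).** Convexity cannot be weakened to star-shapedness. Adapting a standard example from [7], split $\mathbb N$ into blocks of sizes $1,2,3,\dots$, and take all $[0,1]$-valued functions supported in a single block. This class contains unit cubes of every dimension, so $M_n\asymp1$. Yet the learner that repeats labels it has seen, and otherwise predicts $0$, converges exponentially on each instance.

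Nor can one conclude in general that $\mathrm{Err}_n\neq o(M_n)$. Take $\mathcal F=\prod_{j\in\mathbb N}[0,a_j]$ with $0<a_j\le1$ and $\sum_j a_j^p<\infty$. Then $M_n\gtrsim1/n$ by Proposition 2.6. For the same learner, dominated convergence gives
$$n\,\mathrm{Err}_n\le\sum_ja_j^p\,nP(j)(1-P(j))^n\to0.$$

**Remark 2.9 (Realizability).** In [5, 7], a distribution of $(X,Y)$ is called realizable if the infimum of the risk over $\mathcal F$ is zero. Theorem 2.5 also holds under this convention. The lower bound only becomes easier. The label vector lies almost surely in the closure of $\mathcal F|_x$, where the guarantee in the proof of Proposition 3.4 remains valid. In finite dimension, $Y$ is almost surely given by a member of the affine hull. Under this convention closedness is no restriction, since a class and its uniform closure have the same realizable distributions.

### 2.3. Noisy labels

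Let $\mathcal P\subset\ell^1(\mathcal X)$ be the set of discrete distributions. With the sup-norm on $\mathcal F$, the product $\mathcal P\times\mathcal F$ is a complete metric space. A property is *generic* if it holds outside a countable union of nowhere dense sets. For any fixed $P$, let $M_n(P)=\inf_A\sup_f\mathrm{Err}_n(A;P,f)$.

**Theorem 2.10.** Let $\mathcal F$ be a convex class with at least two elements, in Setting 2.3. A rate is universal if and only if it is uniform. Moreover, for every learner $A$ and positive sequence $r_n$:

(a) If $r_n=o(M_n)$, then $\mathrm{Err}_n(A;P,f)\ne O(r_n)$ for generic $(P,f)\in\mathcal P\times\mathcal F$.

(b) If $P$ is fixed and $r_n=o(M_n(P))$, then $\mathrm{Err}_n(A;P,f)\ne O(r_n)$ for generic $f\in\mathcal F$.

*Proof.* The joint law of the sample and the test input depends continuously on $(P,f)$ in total variation. The loss is bounded and Lipschitz in $f$. Hence $\mathrm{Err}_n$ is continuous, and for every positive sequence $\rho$ the set
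$$E_\rho=\{(P,f):\mathrm{Err}_n(A;P,f)\le\rho(n)\text{ for all }n\}$$
is closed. By Proposition 4.4, it has empty interior unless $M_n=O(\rho(n))$. Taking the union over $\rho(n)=kr_n$, $k\in\mathbb N$, proves (a). If $R$ is not uniform, Baire's theorem shows that the sets with $\rho(n)=kR(n/k)$ do not cover $\mathcal P\times\mathcal F$. So $R$ is not universal.

Part (b) is a direct adaptation of [14, Lemma 4.1]. A nonempty open subset of $\mathcal F$ contains $(1-\delta)f_0+\delta\mathcal F$ for some $f_0\in\mathcal F$ and $\delta\in(0,1)$. Given data with target $h\in\mathcal F$, form the labels
$$(1-\delta)f_0(X_i)+\delta Y_i+\sigma\sqrt{1-\delta^2}\,\xi_i'$$
with fresh Gaussians $\xi'_i$. These are data with target $(1-\delta)f_0+\delta h$. Running $A$ and undoing the affine map gives a learner for $h$. The worst error of $A$ on the open set is therefore at least $\delta^2M_n(P)$, and we conclude as before. ∎

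These lower bounds hold for infinitely many $n$. Our last theorem determines the cost of asking for all large $n$. Let $H(\epsilon)$ be the logarithm of the $\epsilon$-covering number of $\mathcal F$ in $L^2(P)$. If $H(\epsilon)\asymp\epsilon^{-1/\alpha}$ as $\epsilon\to0$, then $M_n(P)\asymp n^{-2\alpha/(2\alpha+1)}$ [21].

**Theorem 2.11.** In Setting 2.3, fix $P$ and a convex class with $H(\epsilon)\asymp\epsilon^{-1/\alpha}$. For every $\beta>2$ there is a probability measure $\pi$ on $\mathcal F$ such that, for every learner $A$ and $\pi$-almost every $f$,
$$
\mathrm{Err}_n(A;P,f)\ge n^{-\frac{2\alpha}{2\alpha+1}}(\log n)^{-\frac{\beta}{2\alpha+1}}\qquad\text{for all large }n. \tag{2.1}
$$
For every $\alpha>0$ there are such a pair $(P,\mathcal F)$ and a learner for which no $f\in\mathcal F$ satisfies (2.1) with $\beta<2$.

The proof is in Section 4.3. The measure $\pi$ is a statistical counterpart of the critical measures that [12] constructs on Besov and Sobolev balls.

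**Example 2.12 (Shallow networks).** The variation-norm ball of shallow ReLU networks on the unit ball of $\mathbb R^d$ has $H(\epsilon)\asymp\epsilon^{-2d/(d+3)}$ under the uniform distribution [18]. After an affine rescaling it is a convex class. For any learner and any $r_n=o(n^{-(d+3)/(2d+3)})$, a generic target in this ball is therefore not learned at rate $r_n$.

## 3. The leave-one-out complexity of convex classes

This section concerns Setting 2.2. We first express $M_n$ through a finite-dimensional quantity, and then study that quantity when labels are fixed.

### 3.1. Leave-one-out rules

**Definition 3.1.** A *rule* is a Borel map $u:\mathbb R^n\to\mathbb R^n$ such that $u_i(y)$ does not depend on $y_i$. Its loss is $\ell_u(y)=\sum_i|y_i-u_i(y)|^p$. For a convex set $K\subset[0,1]^n$ and a convex set $\mathcal G$ of $[0,1]$-valued functions, put
$$
\tau(K)=\inf_u\sup_{y\in K}\ell_u(y),\qquad T_n(\mathcal G)=\sup_{x\in\mathcal X^n}\tau(\mathcal G|_x).
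$$
Tuples may contain repetitions.

The function $\tau$ is monotone, and an affine change of variables gives $\tau(t+\lambda K)=\lambda^p\tau(K)$ for $\lambda>0$. If $y_0\in\operatorname{ri}K$ and $\lambda<1$, then $(1-\lambda)y_0+\lambda K\subset\operatorname{ri}K$. Consequently,
$$
\tau(\operatorname{ri}K)=\tau(K). \tag{3.1}
$$
For a box with side lengths $a_i$, we have
$$
\tau(K)=\sum_i(a_i/2)^p. \tag{3.2}
$$
The upper bound comes from predicting the centre, and the lower bound from averaging $\ell_u$ over the vertices.

**Lemma 3.2.** The infimum defining $\tau(K)$ may be restricted to rules whose components are polynomials with rational coefficients.

This is proved in Appendix B. The next two statements adapt the known passage between learners and leave-one-out prediction [13, 10, 4].

**Lemma 3.3.** Let $\mathcal G\subset\mathcal F$, and let $P_0$ be a finitely supported distribution on whose support all members of $\mathcal G$ agree. For $x\in\mathcal X^q$ and $\delta\in(0,1]$, let $Q_x$ be the empirical distribution of $x$ and put $P=(1-\delta)P_0+\delta Q_x$. For every learner $A$ and $N\geq1$, there is a rule $u$ with
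$$
\mathrm{Err}_N(A;P,f)\ge\frac\delta q\Big(1-\frac\delta q\Big)^N\ell_u(f|_x)\qquad\text{for all }f\in\mathcal G.
$$
If $\delta=1$, the condition on $P_0$ is not needed.

*Proof.* We may assume $\delta<q$. Generate each input from a tag. With probability $1-\delta$, the tag is $0$ and the input is drawn from $P_0$. With probability $\delta/q$, the tag is $i$ and the input is $x_i$.

Let $E_i$ be the event that the test tag is $i$ and no training tag is $i$. The events $E_1,\dots,E_q$ are disjoint, and each has probability $(\delta/q)(1-\delta/q)^N$. Given $y\in\mathbb R^q$, label examples with tag $j\ge1$ by $y_j$, and those with tag $0$ by the common values of $\mathcal G$. Let $u_i(y)$ be the expected prediction of $A_N$ given $E_i$. This is a finite average of Borel functions of $y_{-i}$. Jensen's inequality on each $E_i$ proves the claim. ∎

**Proposition 3.4.** For every convex class and $n\ge1$,
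$$
\frac{T_{n+1}(\mathcal F)}{e(n+1)}\le M_n\le\frac{T_{n+1}(\mathcal F)}{n+1}.
$$

*Proof.* The lower bound is Lemma 3.3 with $\delta=1$, $N=n$ and $q=n+1$.

For the upper bound, fix $\eta>0$ and enumerate the rules of Lemma 3.2. For $x\in\mathcal X^{n+1}$, let $u^x$ be the first one with
$$\sup_{f\in\mathcal F_0}\ell_u(f|_x)\le T_{n+1}(\mathcal F)+\eta.$$
This choice is measurable in $x$. By continuity, the bound extends to the closure of $\mathcal F|_x$.

Let $A^{(i)}$ insert the test input at position $i$ of the training inputs, obtaining a tuple $x$, and predict with $u^x_i$. This requires only the training labels. For each $i$, the tuple $x$ has law $P^{n+1}$. Hence the errors of $A^{(1)},\dots,A^{(n+1)}$ sum to $\mathbb E\,\ell_{u^x}(f|_x)\le T_{n+1}(\mathcal F)+\eta$. Average these learners and let $\eta\to0$. ∎

### 3.2. Sections of convex classes

The following inequality is the core of the paper.

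**Proposition 3.5 (Section inequality).** Let $\mathcal G$ be a convex set of functions $\mathcal X\to[0,1]$. Let $z\in\mathcal X$ and $c\in\operatorname{ri}\{f(z):f\in\mathcal G\}$, and put $\mathcal G'=\{f\in\mathcal G:f(z)=c\}$. There is a constant $C$ such that
$$
T_{n+1}(\mathcal G)\le1+C\,T_n(\mathcal G')\qquad\text{for all }n\ge1.
$$

The idea is to cut $\mathcal G$ into slabs according to the value $f(z)$. The slabs are thin enough that each embeds into $\mathcal G'$ after one sample point is discarded. They are thick enough that any $n$ of the $n+1$ labels determine a slab containing the target.

*Proof.* If $f(z)=c$ throughout $\mathcal G$, it suffices to ignore one coordinate. Otherwise choose $\gamma\in(0,1/2]$ and $g^\pm\in\mathcal G$ with $g^\pm(z)=c\pm\gamma$, and set $\lambda=\gamma/8$.

Fix $x\in\mathcal X^{n+1}$. Call $f,f'\in\mathcal G$ *neighbours* if $f(x_i)=f'(x_i)$ for all but at most one index $i$. Let $W\in[0,1]$ be the supremum of $f(z)-f'(z)$ over neighbours. Choose neighbours $h^+,h^-$ with
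$$w:=h^+(z)-h^-(z)\ge W/2,$$
and an index $j$ such that they agree on $x'=x_{-j}$.

*Step 1: each slab embeds into $\mathcal G'$.* For $b\in[0,1]$, define
$$\mathcal G_b=\{f\in\mathcal G:b\le f(z)\le b+3w\}.$$
Let $g_b$ be the point of the segment $[g^-,g^+]$ satisfying
$$\lambda\big(b+3h^+(z)\big)+(1-4\lambda)g_b(z)=c.$$
It exists because this equation gives $|g_b(z)-c|\le4\lambda/(1-4\lambda)\le\gamma$, and it depends affinely on $b$.

For $f\in\mathcal G_b$, choose $h_f\in[h^-,h^+]$ with $h_f(z)=h^+(z)-(f(z)-b)/3$. The convex combination
$$\tilde f=\lambda f+3\lambda h_f+(1-4\lambda)g_b$$
satisfies $\tilde f(z)=c$, so $\tilde f\in\mathcal G'$. Since $h_f=h^+$ on $x'$,
$$
\tilde f|_{x'}=\lambda f|_{x'}+t_b,\qquad t_b:=\big(3\lambda h^++(1-4\lambda)g_b\big)\big|_{x'}.
$$
The shift $t_b$ does not depend on $f$.

Fix $\eta>0$ and a rule $v$ with loss at most $T_n(\mathcal G')+\eta$ on $\mathcal G'|_{x'}$. The rules $v^b(y')=\lambda^{-1}\big(v(\lambda y'+t_b)-t_b\big)$ are jointly Borel in $(b,y')$, and
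$$
\ell_{v^b}(f|_{x'})\le\lambda^{-p}\big(T_n(\mathcal G')+\eta\big)\qquad\text{for all }f\in\mathcal G_b. \tag{3.3}
$$

*Step 2: the other labels determine a slab.* For $i\ne j$, let $D_i=\mathcal G|_{x_{-i}}$ and
$$\varphi_i(y_{-i})=\inf\{f(z):f\in\mathcal G,\ f|_{x_{-i}}=y_{-i}\}.$$
This function is convex on $D_i$ with values in $[0,1]$, hence continuous on $\operatorname{ri}D_i$. Redefine it as $0$ outside $\operatorname{ri}D_i$, which makes it Borel. Put $b_i=w\lfloor\varphi_i/w\rfloor$ if $w>0$, and $b_i=\varphi_i$ if $w=0$. Then
$$
u_j(y)=0,\qquad u_i(y)=v_i^{\,b_i(y_{-i})}(y_{-j})\quad(i\ne j)
$$
defines a rule.

*Step 3: at most three slabs are used.* Let $f\in\mathcal G$ be such that $y=f|_x\in\operatorname{ri}(\mathcal G|_x)$. Then $y_{-i}\in\operatorname{ri}D_i$. Every function in the infimum defining $\varphi_i(y_{-i})$ is a neighbour of $f$, so
$$\varphi_i\le f(z)\le\varphi_i+W\le\varphi_i+2w.$$
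If $w>0$, each $b_i$ is therefore one of the three multiples of $w$ in $(f(z)-3w,f(z)]$. If $w=0$, each $b_i$ equals $f(z)$. In both cases $f\in\mathcal G_{b_i}$ for all $i\neq j$.

Group the indices by the value of $b_i$ and apply (3.3) to each group. The index $j$ contributes at most $1$, and we obtain
$$\ell_u(y)\le1+3\lambda^{-p}\big(T_n(\mathcal G')+\eta\big).$$
By (3.1), the claim follows with $C=3(8/\gamma)^p$. ∎

**Corollary 3.6.** Suppose in addition that $\mathcal G$ is infinite-dimensional. Let $z\in\mathcal X^m$ and $y\in\operatorname{ri}(\mathcal G|_z)$, and put $\mathcal G'=\{f\in\mathcal G:f|_z=y\}$. Then $\mathcal G'$ is infinite-dimensional, $\inf_nT_n(\mathcal G')>0$, and there is a constant $C$ with
$$T_{n+m}(\mathcal G)\le C\,T_n(\mathcal G')\qquad\text{for all }n\ge1.$$

*Proof.* First let $m=1$. If $\mathcal G'\neq\mathcal G$, take $g^\pm$ as above. Every $f\in\mathcal G\setminus\mathcal G'$ is joined to $g^+$ or $g^-$ by a segment whose interior meets $\mathcal G'$. Thus $\mathcal G$ lies in the affine hull of $\mathcal G'\cup\{g^+,g^-\}$, and $\mathcal G'$ is infinite-dimensional.

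Choose distinct $f,f'\in\mathcal G'$, differing at some point $z'$. They agree at $z$, so the tuple $(z',z,\dots,z)$ shows that
$$T_n(\mathcal G')\ge2^{-p}|f(z')-f'(z')|^p\qquad\text{for all }n.$$
The additive $1$ in Proposition 3.5 can therefore be absorbed into the constant.

For general $m$, fix the coordinates one at a time. By (A1), $y$ stays in the relative interior of each successive section. ∎

### 3.3. The size of the minimax error

*Proof of Proposition 2.6(a).* Let $\mathcal G'$ be a section of $\mathcal F$ at one point $z$, as in Corollary 3.6. For $N\ge n$, apply Lemma 3.3 with $P_0$ the point mass at $z$, $q=n$ and $\delta=n/(2N)$. With Corollary 3.6 and Proposition 3.4, this gives
$$
4NM_N\ge T_n(\mathcal G')\gtrsim1+T_{n+1}(\mathcal F)\ge1+nM_n. \tag{3.4}
$$
Hence $m_N:=N^{-1}\max_{n\le N}nM_n$ is positive and comparable to $M_N$. Clearly $Nm_N$ is nondecreasing. Since $M_N$ is nonincreasing, so is $m_N$.

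Conversely, given $m_n$, the function $\Psi(t)=\inf_{k\ge1}(k+t)m_k$ is concave, nonnegative and nondecreasing on $[0,\infty)$. It satisfies $nm_n\le\Psi(n)\le2nm_n$. Put $d_1=\Psi(1)$ and $d_j=\Psi(j)-\Psi(j-1)$ for $j\geq 2$. Let $a_j^p=\kappa(d_j+2^{-j})$, with $\kappa$ chosen so that $a_1=1$. The $a_j$ are positive and decreasing.

Take $\mathcal X=\mathbb N$ and $\mathcal F=\prod_j[0,a_j]$. Repeated entries of a tuple can be predicted exactly, so (3.2) gives $T_n(\mathcal F)=2^{-p}\sum_{j\le n}a_j^p\asymp nm_n$. Proposition 3.4 yields $M_n\asymp m_{n+1}\asymp m_n$. ∎

*Proof of Proposition 2.6(b).* Suppose that $x\in\mathcal X^d$ is $\gamma$-shattered with witness $s$, where $d\le n$. For every $a\in\mathbb R^d$, one of the shattering functions has $\langle a,f|_x-s\rangle\ge\gamma\|a\|_1$. By separation, $\mathcal F|_x$ contains $s+[-\gamma,\gamma]^d$ (cp. [15]). Thus $d\gamma^p\le T_d(\mathcal F)\lesssim nM_n$, by (3.2) and (3.4).

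For the upper bound, we use the standard halving algorithm at several scales. Fix $x\in\mathcal X^N$ with $N=n+1$, and let $J=\lceil\log_2N\rceil$. For $1\le j\le J$, let $\mathcal N_j$ be a smallest $2^{-j}$-net of $\mathcal F|_x$ in the maximum norm.

To predict $y_i$, let $\mu_j$ be a median of the $i$-th coordinates of those members of $\mathcal N_j$ that are within $2^{-j}$ of $y$ on all earlier coordinates. Put $\mu_j=0$ if there are none. Say that scale $j$ *fails* at $i$ if $|\mu_j-y_i|>2^{-j}$. Each failure removes at least half of the surviving members, and for $y\in\mathcal F|_x$ one member always survives. So scale $j$ fails at most $\log_2|\mathcal N_j|$ times.

Put $\hat y_0=0$, let $\hat y_j$ be the point nearest to $\mu_j$ within distance $2^{-(j-1)}$ of $\hat y_{j-1}$, and predict $\hat y_J$. If scales $1,\dots,j$ do not fail, then $|\hat y_j-y_i|\le2^{-j}$ by induction. If $j$ is the first failing scale, summing the later moves gives $|\hat y_J-y_i|\le6\cdot2^{-j}$. By (A2) and $\Phi_n\geq\Phi_1>0$,
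$$
\tau(\mathcal F|_x)\le1+6^p\sum_{j\le J}2^{-jp}\min\{N,\log_2|\mathcal N_j|\}\lesssim\Phi_n\log^3n.
$$
Proposition 3.4 completes the proof. ∎

## 4. Individual and generic lower bounds

### 4.1. Exact labels

We follow the nested-set proof of Baire's theorem, with rescaled sections in place of balls. On each section, the labels that matter at the current stage are constant. No continuity of the error in the target is then needed.

**Proposition 4.1.** Let $\mathcal F$ be an infinite-dimensional convex class, in Setting 2.2. Let $\rho_1,\rho_2,\dots$ be positive sequences with $\limsup_nM_n/\rho_k(n)=\infty$ for each $k$. For every learner $A$, there are a discrete $P$, a target $f\in\mathcal F$ and integers $n_1<n_2<\cdots$ such that
$$\mathrm{Err}_{n_k}(A;P,f)\ge\rho_k(n_k)\qquad\text{for all }k.$$

*Proof.* We construct closed, convex, infinite-dimensional sets $\mathcal F\supset\mathcal G_0\supset\mathcal G_1\supset\cdots$, finitely supported distributions $P_k$, integers $n_k,s_k$ and constants $C_k$ with these properties:

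1. The members of $\mathcal G_k$ agree on the support of $P_k$, and $\mathcal G_k$ has sup-norm diameter at most $2^{-k}$.
2. $T_{n+s_k}(\mathcal F)\le C_kT_n(\mathcal G_k)$ for all $n\ge1$.
3. For $k\ge1$, $P_k\ge(1-\delta_k)P_{k-1}$, where $\delta_k=2^{-k-1}/(n_{k-1}+1)$.
4. For $k\ge1$, $\mathrm{Err}_{n_k}(A;P_k,f)\ge2\rho_k(n_k)$ for all $f\in\mathcal G_k$.

To start, let $n_0=0$ and $s_0=1$. Let $P_0$ be any point mass, and let $\mathcal G_0$ be a section at that point as in Corollary 3.6.

Suppose that stage $k-1$ is complete. For $N\ge2s_{k-1}$, put $q=N+1-s_{k-1}$, so that $N/2\le q\le N$. We have $T_q(\mathcal G_{k-1})>0$, by property 2, Proposition 3.4 and (3.4). Choose $x\in\mathcal X^q$ with $\tau(\mathcal G_{k-1}|_x)>T_q(\mathcal G_{k-1})/2$, and set
$$P_k=(1-\delta_k)P_{k-1}+\delta_kQ_x.$$
Let $u$ be the rule from Lemma 3.3. By (3.1), some $y\in\operatorname{ri}(\mathcal G_{k-1}|_x)$ has $\ell_u(y)>T_q(\mathcal G_{k-1})/2$. Define $\mathcal G'=\{f\in\mathcal G_{k-1}:f|_x=y\}$.

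Since $\delta_k\le1/4$, we have $(1-\delta_k/q)^N\ge1/2$. Every $f\in\mathcal G'$ therefore satisfies
$$
\mathrm{Err}_N(A;P_k,f)\ge\frac{\delta_k\,T_q(\mathcal G_{k-1})}{4q}\ge\frac{\delta_k\,T_{N+1}(\mathcal F)}{4C_{k-1}(N+1)}\ge\frac{\delta_k}{4C_{k-1}}\,M_N.
$$
The factor in front of $M_N$ does not depend on $N$. We can thus choose $N=n_k>n_{k-1}$ so that the right-hand side is at least $2\rho_k(N)$.

Pick $g\in\mathcal G'$ and set $\mathcal G_k=\frac12g+\frac12\mathcal G'\subset\mathcal G'$. Properties 1, 3 and 4 hold. By Corollary 3.6 and the identity $T_n(\mathcal G_k)=2^{-p}T_n(\mathcal G')$, the set $\mathcal G_k$ is infinite-dimensional and property 2 holds with $s_k=s_{k-1}+q$. This completes the induction.

By completeness, the sets $\mathcal G_k$ have a common point $f$. Since $\sum_k\delta_k<\infty$, the $P_k$ converge in $\ell^1$ to a discrete distribution $P$, and
$$P\ge\prod_{j>k}(1-\delta_j)\,P_k\ge\Big(1-\frac1{2(n_k+1)}\Big)P_k.$$
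The error at sample size $n_k$ is the integral of a nonnegative function of $n_k+1$ independent inputs. Hence
$$\mathrm{Err}_{n_k}(A;P,f)\ge\tfrac12\mathrm{Err}_{n_k}(A;P_k,f)\ge\rho_k(n_k).\qquad∎$$

### 4.2. Noisy labels

We now work in Setting 2.3. For $K\subset[0,1]^n$, let
$$\tau_\sigma(K)=\inf_{\hat\theta}\sup_{\theta\in K}\mathbb E\|\hat\theta(\theta+\sigma\xi)-\theta\|_2^2,\qquad\xi\sim N(0,I_n),$$
and put $T_n^\sigma=\sup_{x\in\mathcal X^n}\tau_\sigma(\mathcal F|_x)$.

**Lemma 4.2.** We have $M_n\le C_\sigma T^\sigma_{n+1}/(n+1)$.

*Proof.* Choose a sequence of Borel estimators with values in $[0,1]^{n+1}$ which is dense among all such estimators in $L^2(N(0,2\sigma^2I))$. For $\theta\in[0,1]^{n+1}$, the densities of $N(\theta,\sigma^2I)$ with respect to this measure are uniformly bounded. The infimum in $\tau_\sigma$ may thus be restricted to the sequence. Each risk is continuous in $\theta$. As in Proposition 3.4, we can therefore select, measurably in $x$, an estimator $\hat\theta^x$ with risk at most $T^\sigma_{n+1}+\eta$ on $\mathcal F|_x$.

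Let $A^{(i)}$ insert the test input at position $i$, give it a uniformly random label from $[0,1]$, and output the $i$-th coordinate of $\hat\theta^x$. The density of a genuine label is at least $\kappa=(2\pi\sigma^2)^{-1/2}e^{-1/(2\sigma^2)}$ on $[0,1]$. So the error of $A^{(i)}$ is at most $\kappa^{-1}$ times the error it would have with a genuine label. The latter errors sum to at most $T^\sigma_{n+1}+\eta$. Average over $i$ and let $\eta\to0$. ∎

The next lemma is the counterpart of Proposition 3.5 for packings.

**Lemma 4.3.** Let $V\subset\mathcal F$ be finite, with pairwise distances in $[a,b]$ for some seminorm, where $0<a\leq b$. Let $z\in\mathcal X$. The convex hull of $V$ contains at least $|V|/\lceil2b/a\rceil$ functions which agree at $z$ and have pairwise distances in $[a/3,b]$.

*Proof.* Let $h^-,h^+\in V$ minimize and maximize $f(z)$. Put $w=h^+(z)-h^-(z)$ and $J=\lceil2b/a\rceil\ge2$. Some interval $[t,t+w/J]$ contains $f(z)$ for at least $|V|/J$ members $f$. For each of them, choose $h_f\in[h^-,h^+]$ with $h_f(z)=h^+(z)-J(f(z)-t)$, and put
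$$\tilde f=\frac{Jf+h_f}{J+1}.$$
All $\tilde f$ have the same value at $z$. Their distances are at most $b$, since they lie in the convex hull of $V$. They are at least $(Ja-b)/(J+1)\ge a/3$. ∎

**Proposition 4.4.** Let $\mathcal F$ have at least two elements. For every nonempty open $U\subset\mathcal P\times\mathcal F$, there is $c>0$ such that
$$\sup_{(P,f)\in U}\mathrm{Err}_n(A;P,f)\ge c\,M_n\qquad\text{for all learners }A\text{ and all }n.$$

*Proof.* Finitely supported distributions are dense in $\mathcal P$. There are thus a finitely supported $P_0$, a target $f_0$ and $\delta\in(0,1/4]$ such that $U$ contains every instance
$$
\big((1-\delta)P_0+\delta Q,\ (1-\delta)f_0+\delta h\big),\qquad Q\in\mathcal P,\ h\in\mathcal F. \tag{4.1}
$$

Choose $h_0,h_1\in\mathcal F$ differing at some point, and let $Q$ be the point mass there. In (4.1), compare $h=h_0$ with $h=h_0+t(h_1-h_0)$, where $t=\min\{1,\sigma\}/\sqrt n$. The two targets have squared $L^2(P)$-distance $\gtrsim1/n$. The sample laws have Kullback–Leibler divergence at most $1/8$. By (A3),
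$$
\sup_U\mathrm{Err}_n\gtrsim1/n. \tag{4.2}
$$

Next choose $x\in\mathcal X^{n+1}$ with $\tau_\sigma(\mathcal F|_x)\ge T^\sigma_{n+1}/2$, and measure distances by $\|h|_x\|_2$. Apply (A4) to the closure of $\mathcal F|_x$, and move the resulting points slightly into $\mathcal F|_x$. We obtain $\epsilon$ with $\epsilon^2\gtrsim T^\sigma_{n+1}$, and at least $\exp(\epsilon^2/\sigma^2)$ members of $\mathcal F$ with pairwise distances in $[c_0\epsilon/2,3\epsilon]$.

Apply Lemma 4.3 once for each point in the support of $P_0$. Passing to a convex hull preserves agreement at earlier points. The result is a set $V\subset\mathcal F$ whose members agree on the support of $P_0$, with pairwise distances in $[c_1\epsilon,3\epsilon]$ and
$$\log|V|\ge\epsilon^2/\sigma^2-C_1.$$
The constants $c_1,C_1>0$ depend only on the size of that support.

If $\epsilon^2/\sigma^2<2C_1+8\log2$, then $M_n\lesssim1/n$ by Lemma 4.2, and (4.2) proves the claim.

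Otherwise $\log|V|\ge\epsilon^2/(2\sigma^2)\ge4\log2$. Take $Q=Q_x$ and $h\in V$ in (4.1). Since the members of $V$ agree on the support of $P_0$, the squared $L^2(P)$-distances between the targets equal
$$\delta^3\|(h-h')|_x\|_2^2/(n+1).$$
The pairwise divergences are at most $9\delta^3\epsilon^2/(2\sigma^2)\le\frac14\log|V|$. By (A3), every decoder has error probability at least $1/2$ for some target, and hence
$$\sup_U\mathrm{Err}_n\ge\frac{\delta^3c_1^2\epsilon^2}{8(n+1)}\gtrsim\frac{T^\sigma_{n+1}}{n+1}\gtrsim M_n.\qquad∎$$

### 4.3. Lower bounds at all large sample sizes

We add up independent rescaled copies of $\mathcal F$, one for each dyadic range of $n$. As in [6], we then use that only a small part of a packing can be learned unusually well.

*Proof of Theorem 2.11.* Fix $\beta'\in(2,\beta)$, and let $w_k$ be proportional to $k^{-\beta'/2}$ with $\sum_{k\ge1}w_k=1$. For a small constant $\kappa>0$, put
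$$b_k=(2^kw_k^2)^{1/(2\alpha+1)},\qquad\epsilon_k=\kappa b_k^{-\alpha}.$$
Let $V_k$ be a maximal $\epsilon_k$-separated subset of $\mathcal F$ in $L^2(P)$. For large $k$, we have $\log|V_k|\ge c\kappa^{-1/\alpha}b_k$. Draw $h_k$ uniformly from $V_k$, independently for each $k$, and let $\pi$ be the law of $f=\sum_kw_kh_k\in\mathcal F$.

Fix $A$ and $2^k\le n<2^{k+1}$ with $k$ large, and condition on all $h_j$ with $j\ne k$. Let $E\subset V_k$ consist of the values of $h_k$ for which
$$\mathrm{Err}_n(A;P,f)<(w_k\epsilon_k)^2/16.$$
Nearest-target decoding identifies each member of $E$ with probability at least $3/4$. The corresponding targets are covered by $\exp H(b_k^{-\alpha})$ balls of radius $w_kb_k^{-\alpha}$. By (A3), if $E$ is nonempty,
$$\tfrac34\log|E|\le\log2+H(b_k^{-\alpha})+\frac{nw_k^2b_k^{-2\alpha}}{2\sigma^2}\le Cb_k,$$
where $C$ does not depend on $\kappa$ or $A$. For small $\kappa$, it follows that $|E|/|V_k|\le e^{-b_k}$.

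Since $\sum_k2^ke^{-b_k}<\infty$, the Borel–Cantelli lemma shows that almost surely, for all large $n$,
$$\mathrm{Err}_n\ge(w_k\epsilon_k)^2/16\asymp n^{-\frac{2\alpha}{2\alpha+1}}(\log n)^{-\frac{\beta'}{2\alpha+1}}.$$
This proves (2.1).

For sharpness, let $P$ be Lebesgue measure on $[0,1)$. Let $S_j$ be the space of step functions on the $2^j$ dyadic intervals of length $2^{-j}$, and define
$$\mathcal F=\Big\{\tfrac12+\sum_{j\ge0}g_j:\ g_j\in S_j,\ \sum_j2^{j\alpha}\|g_j\|_\infty\le\tfrac12\Big\}.$$
This class is convex and compact in the sup-norm. It contains a cube of side $2^{-J\alpha}$ in $S_J$, so a volume comparison gives $H(c2^{-J\alpha})\gtrsim2^J$. Conversely, drop the terms with $j>J$ and round the remaining $g_j$ to accuracy $2^{-J\alpha-(J-j)}$. This gives
$$H(C2^{-J\alpha})\lesssim\sum_{j\le J}2^j(J-j+1)\lesssim2^J.$$
Thus $H(\epsilon)\asymp\epsilon^{-1/\alpha}$.

For $f\in\mathcal F$, the numbers $t_J=2^{J\alpha}\sum_{j>J}\|g_j\|_\infty$ are summable. Hence $t_J\le1/J$ for infinitely many $J$.

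At sample size $n=\lceil J^22^{(2\alpha+1)J}\rceil$, let the learner estimate the coefficients of $f$ in an orthonormal basis $(\phi_l)$ of $S_J$ by $n^{-1}\sum_iY_i\phi_l(X_i)$. Its error is at most $2^{-2J\alpha}t_J^2+(1+\sigma^2)2^J/n$. For infinitely many $J$, this is
$$\lesssim J^{-2}2^{-2J\alpha}\asymp n^{-\frac{2\alpha}{2\alpha+1}}(\log n)^{-\frac2{2\alpha+1}}.$$
So (2.1) fails for every $f$ when $\beta<2$. ∎

## 5. Conclusion

For convex classes, minimax rates describe individual learning curves. Letting constants depend on the instance gives no better rate, except for finite-dimensional classes with exact labels. A minimax lower bound for an infinite-dimensional convex class therefore yields a lower bound on universal rates without any further construction.

Convexity enters twice. It places a rescaled copy of the class in every neighbourhood, as in the analysis of neural operators in [14]. It also prevents finitely many exactly known labels from making that copy easier to learn.

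We have not characterized the universal rates of non-convex classes. Remark 2.8 shows that the minimax rate cannot provide the answer there, even for star-shaped classes.

## Appendix A. A short summary of quoted results

**(A1) Relative interiors** [17, §§6, 10]. Let $K\subset\mathbb R^n$ be nonempty and convex. Then $\operatorname{ri}K\ne\emptyset$, and $\operatorname{ri}(LK)=L(\operatorname{ri}K)$ for every linear map $L$. If an affine subspace $E$ meets $\operatorname{ri}K$, then $\operatorname{ri}(K\cap E)=\operatorname{ri}K\cap E$. A finite convex function on $K$ is continuous on $\operatorname{ri}K$.

**(A2) Covering numbers** [1]. For $x\in\mathcal X^n$ and $\gamma\in(0,1)$, the set $\mathcal F|_x$ has a $\gamma$-net $\mathcal N$ in the maximum norm with
$$\log|\mathcal N|\le C\big(1+\mathrm{fat}(\gamma/4)\big)\log^2(2n/\gamma),$$
where $C$ is an absolute constant.

**(A3) Testing bounds** [20, Chap. 2], [21]. In Setting 2.3, fix $P$ and $L\ge2$ targets at pairwise $L^2(P)$-distance at least $a$.

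- The divergence between the sample laws of $f$ and $f'$ is $n\|f-f'\|_{L^2(P)}^2/(2\sigma^2)$.
- Decoding to the target nearest to the learner's output errs with probability at most $4\,\mathrm{Err}_n/a^2$.
- If $L=2$ and the divergence is at most $1/8$, every decoder has average error probability at least $3/8$.
- Every decoder has average error probability at least $1-(I+\log2)/\log L$, where $I$ is the mutual information between a uniformly chosen target and the sample.
- The information $I$ is at most the largest pairwise divergence. It is also at most $\log N+n\eta^2/(2\sigma^2)$ if the targets are covered by $N$ balls of radius $\eta$.

**(A4) Local entropy** [16]. There is an absolute constant $c_0>0$ with the following property. If $K\subset\mathbb R^n$ is compact and convex with $\tau_\sigma(K)>0$, then for some $\epsilon$ with $\epsilon^2\ge c_0\tau_\sigma(K)$, the set $K$ contains at least $\exp(\epsilon^2/\sigma^2)$ points with pairwise Euclidean distances in $[c_0\epsilon,2\epsilon]$. This restates the upper bound
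$$\tau_\sigma(K)\lesssim\sup\{\epsilon^2:\epsilon^2/\sigma^2\le\log M^{\mathrm{loc}}(\epsilon)\}$$
of [16]. Here $M^{\mathrm{loc}}(\epsilon)$ is the largest size of a packing, at a fixed small multiple of $\epsilon$, of the intersection of $K$ with an $\epsilon$-ball centred in $K$. Bounds of this type go back to Le Cam and Birgé.

## Appendix B. Proof of the smoothing lemma

*Proof of Lemma 3.2.* The claim is clear if $K$ is a point. Otherwise, let $u$ be a rule with $\ell_u\le t$ on $K$. After clipping, we may assume that $u$ is bounded. Let $Z$ be a random point of $K$ with a continuous, compactly supported density on the affine hull $E$ of $K$. For $\lambda\in(0,1)$ and $y\in E$, define
$$v(y)=\lambda^{-1}\,\mathbb E\big[u(\lambda y+(1-\lambda)Z)-(1-\lambda)Z\big].$$
If $y\in K$, then $Y=\lambda y+(1-\lambda)Z\in K$ and $y-v(y)=\lambda^{-1}\mathbb E[Y-u(Y)]$. Jensen's inequality gives $\ell_v\le\lambda^{-p}t$ on $K$.

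The map $v$ is continuous on $E$, since up to affine changes it is the convolution of a bounded function with a continuous density. Moreover, $v_i(y)$ depends only on $y_{-i}$. Composing with an affine right inverse of the map $y\mapsto y_{-i}$ on $E$ shows that $v_i$ is a continuous function of $y_{-i}$. By the Stone–Weierstrass theorem, it can be approximated uniformly on $\overline K$ by polynomials in $y_{-i}$ with rational coefficients. Letting the approximation error tend to $0$ and $\lambda\to1$ proves the lemma. ∎
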